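# Discrete convexity built on separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classes of real-valued superlinear functions on $\mathbb Z^n$ that are invariant under translations and under addition of affine functions, and that satisfy the discrete separation theorem. Up to a change of lattice basis, there are only finitely many maximal classes of this kind in each dimension, and each is defined among the superlinear functions by the signs of finitely many difference operators. In dimension three there are exactly two, given by $\mathrm L^\natural$-convexity and $\mathrm M^\natural$-convexity. In dimension four exactly four of the maximal classes are closed under addition. We also show that $\mathbb Z^n$ has only finitely many periodic triangulations up to a change of basis.

**Mathematics Subject Classification (2020).** 52A41; 39A14; 52C22; 90C10.

**Keywords.** Discrete convexity, separation theorem, difference operators, lateral convexity, periodic triangulations.

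## 1. Introduction

Kiselman [11] and Samieinia [16] measure a notion of convexity on $\mathbb Z^n$ against three requirements.

(I) Local minima: a point that cannot be improved by a short step should be a global minimizer.

(II) Marginal functions: minimization over some of the variables should give a convex function of the others.

(III) Separation: if $f$ and $g$ are convex and $f\ge -g$, then some affine function should lie between $f$ and $-g$.

The usual procedure is to propose a class of functions and then test it. Here we take (III) as the definition and ask for all the classes that satisfy it.

Favati and Tardella [7] introduced the integrally convex functions and proved (I) for them. Moriguchi and Murota [14] proved (II). Requirement (III) fails for this class already in the plane, and it also fails for the directed discrete midpoint convex functions of Tamura and Tsurumi [17].

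Kiselman [11] described integral convexity in the plane by inequalities between second differences. Kiselman and Samieinia [12] developed this idea into lateral convexity, and Samieinia [16] gave an $n$-dimensional laterally convex class that is contained in the class of integrally convex functions.

Murota's $\mathrm L^\natural$-convex and $\mathrm M^\natural$-convex functions [15] meet all three requirements. Iwamasa [10] has recently carried their optimality criteria and their conjugacy over to the other classical root systems.

The work closest to ours is that of Danilov and Koshevoy [4], who took separation of lattice sets as an axiom. Their description by pure and unimodular systems concerns classes of polyhedra whose members can be dilated. Unimodular systems also govern the related questions about aggregation of valuations in economics [2], [18]. We assume no closure under dilation or convolution, and classes outside that description do occur (Example 6.2).

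Our functions are real-valued and superlinear. Our classes are invariant under translations and under addition of affine functions. We call such a class a *separation class* if it satisfies (III), and we count classes up to a change of lattice basis.

We first show that every separation class is laterally convex, that it satisfies (I) with a fixed set of at most $2^{n+1}-2$ steps, and that it satisfies (II) along each of these steps (Theorem 3.3). The difference inequalities then force the steps to be bounded, in a suitable basis, by a constant that depends only on $n$ (Theorem 3.4).

This leads to the main result, Theorem 4.2: *in each dimension there are only finitely many maximal separation classes, and each is defined by a local rule on differences.*

Finally we turn to classification. In dimension three, Murota's two classes are the only maximal ones (Theorem 6.1). The maximal classes that are closed under addition come from periodic triangulations (Theorem 5.1), and in dimension four there are exactly four of them (Theorem 6.3). This last count uses the computer-assisted enumeration of Dutour Sikirić and Garber [6]. We also settle two questions left open in their paper. There are finitely many periodic triangulations in each dimension, up to a change of basis (Proposition 5.2), and all those of dimension four are regular (Theorem 6.3).

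## 2. Separation classes

In this section we define the classes to be studied and restate the separation theorem in terms of convex combinations.

**2.1. Background.** We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. For $a\in\mathbb Z^n$ let $D_af(x)=f(x+a)-f(x)$. Following [12], a function $f:\mathbb Z^n\to\mathbb R$ is *$A$-laterally convex* if $D_bD_af\ge0$ for all $(a,b)\in A$. It is *superlinear* if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

A *representation* of $u\in\mathbb R^n$ is a finitely supported probability measure $\lambda$ on $\mathbb Z^n$ with mean $u$. We put $\lambda(f)=\sum_x\lambda(x)f(x)$. The convex envelope of a superlinear function $f$ is
$$\bar f(u)=\inf\{\lambda(f)\mid \lambda\text{ is a representation of }u\}.$$
A representation that attains this infimum is *optimal for $f$*. The function $f$ is *convex extensible* if $\bar f=f$ on $\mathbb Z^n$.

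For $p\in\mathbb R^n$, the function $f(x)-p\cdot x$ has a finite, nonempty set of minimizers. Its convex hull $P$ is called a *cell* of $f$. By superlinearity, $f(x)-p\cdot x$ exceeds its minimum by at least a fixed positive multiple of $\operatorname{dist}(x,P)$. Hence $P$ is exactly the set of minimizers of $\bar f(u)-p\cdot u$.

The cells cover $\mathbb R^n$, because $\bar f$ has subgradients everywhere. Only finitely many of them meet a given bounded set, because the subgradients are locally bounded. They form the regular subdivision defined by $f$; see [5]. In particular, faces of cells are cells, and every cell is a face of an $n$-dimensional cell.

A representation of $u\in P$ is optimal if and only if it is supported on the minimizers of $f(x)-p\cdot x$. For a convex extensible $f$, this says:

$$\text{a representation of a point of a cell }P\text{ is optimal if and only if it is supported in }P.\tag{1}$$

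**Definition 2.1.** A *separation class* on $\mathbb Z^n$ is a nonempty set $\mathcal K$ of superlinear functions $\mathbb Z^n\to\mathbb R$ with the following properties.

(a) If $f\in\mathcal K$, $t\in\mathbb Z^n$ and $\ell$ is affine, then $f(\cdot+t)+\ell\in\mathcal K$.

(b) If $f,g\in\mathcal K$ and $f\ge-g$, then there is an affine function $\ell$ such that $f\ge\ell\ge-g$ on $\mathbb Z^n$.

Two classes are *equivalent* if a change of variables in $\mathrm{GL}_n(\mathbb Z)$ takes one to the other. A separation class is *maximal* if no other separation class contains it.

By Zorn's lemma, every separation class is contained in a maximal one.

**Lemma 2.2.** *Let $\mathcal K$ be a nonempty set of superlinear functions satisfying* (a). *Then* (b) *is equivalent to the following condition.*

(b′) *For all $f,g\in\mathcal K$, every $u\in\mathbb R^n$ has a representation that is optimal for both $f$ and $g$.*

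*If these conditions hold, then every member of $\mathcal K$ is convex extensible.*

*Proof.* Assume (b′) and let $f+g\ge0$. A common optimal representation of $u$ gives $\bar f(u)+\bar g(u)=\lambda(f+g)\ge0$. The separation theorem for convex functions on $\mathbb R^n$ now gives (b).

Assume (b). Let $\lambda$ be a representation of $u$ that is optimal for the superlinear function $f+g$. There is an affine function $\ell\le f+g$ with equality on the support of $\lambda$. Applying (b) to $f-\ell$ and $g$, we obtain an affine function $\ell'$ such that $f\ge\ell+\ell'$ and $g\ge-\ell'$. Both inequalities must be equalities on the support of $\lambda$. Thus $\lambda$ is optimal for both $f$ and $g$.

Finally, let $f\in\mathcal K$ and $x\in\mathbb Z^n$. Some translate $g$ of $f$ has $\{x\}$ as a cell. The point mass at $x$ is the only representation of $x$ that is optimal for $g$. By (b′) it is optimal for $f$, so $\bar f(x)=f(x)$. □

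## 3. The relation between separation and lateral convexity

We now attach a set of steps to each separation class. We show that it produces difference inequalities, and then use these inequalities to bound the steps.

**Definition 3.1.** The *stencil* of a separation class $\mathcal K$ is the set $E$ of primitive integer vectors that are parallel to a one-dimensional cell of some member of $\mathcal K$.

We have $E=-E$. Since there are $n$-dimensional cells, $E$ spans $\mathbb R^n$.

**Lemma 3.2.** *Let $\mathcal K$ be a separation class with stencil $E$, and let $f\in\mathcal K$, $x\in\mathbb Z^n$ and $v\in E$. Then the segment $[x,x+v]$ lies in a cell of $f$. Moreover, any cell of $f$ that meets the relative interior of this segment contains the whole segment.*

*Proof.* By (a), some $g\in\mathcal K$ has a one-dimensional cell containing $[x,x+v]$. Take a representation of $x+v/2$ that is optimal for both $f$ and $g$. By (1), its support lies in $x+\mathbb Zv$ and also in a cell of $f$. The convex hull of this support contains $[x,x+v]$, which proves the first assertion.

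It follows that representations supported on $\{x,x+v\}$ are optimal for $f$. The second assertion therefore follows from (1). □

**Theorem 3.3.** *Let $\mathcal K$ be a separation class with stencil $E$, and let $f\in\mathcal K$.*

(i) *The function $f$ is $A$-laterally convex for $A=\{(a,a+v)\mid a\in\mathbb Z^n,\ v\in E\}$.*

(ii) *Two linearly independent vectors of $E$ generate all the integer points of the plane that they span. Consequently $E$ has at most $2^{n+1}-2$ elements.*

(iii) *If $f(x+v)\ge f(x)$ for all $v\in E$, then $x$ is a global minimizer of $f$.*

(iv) *For $v\in E$, the marginal function $h(x)=\min_{t\in\mathbb Z}f(x+tv)$ has a convex extension.*

*Proof.* (i) By Lemma 3.2, $\bar f$ is affine on $[x+a,x+a+v]$. Hence
$$f(x)+f(x+2a+v)\ge2\bar f(x+a+v/2)=f(x+a)+f(x+a+v).$$
This is the inequality $D_{a+v}D_af(x)\ge0$.

(ii) Suppose that the first assertion fails for $v,w\in E$. Then there is a nonzero integer point $x=\alpha v-\beta w$ with $0\le\alpha,\beta<1$. Since $v$ and $w$ are primitive, both $\alpha$ and $\beta$ are positive.

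Some member of $\mathcal K$ has a one-dimensional cell containing $[0,v]$. This cell contains $\alpha v=x+\beta w$, so by Lemma 3.2 it contains $[x,x+w]$. This contradicts the independence of $v$ and $w$.

In particular, two vectors of $E$ that are congruent modulo $2$ are equal up to sign. There are $2^n-1$ nonzero residue classes, which gives the bound.

(iii) Suppose that $x$ is not a minimizer. Then $\bar f$ decreases from $x$ along a direction that points into some cell $P$ containing $x$. The function $\bar f$ is affine on $P$, and the tangent cone of $P$ at $x$ is generated by vectors parallel to edges of $P$. Thus $\bar f(x+\varepsilon v)<\bar f(x)$ for some $v\in E$ and small $\varepsilon>0$. Since $\bar f$ is affine on $[x,x+v]$, we get $f(x+v)<f(x)$.

(iv) For $x\in\mathbb Z^n$, the function $t\mapsto\bar f(x+tv)$ is affine between consecutive integers. Hence $h$ is the restriction of the convex function $u\mapsto\min_{t\in\mathbb R}\bar f(u+tv)$. □

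The count modulo $2$ in (ii) is the classical argument that bounds the number of facets of a Voronoi cell; compare [4], [6]. It says nothing about the size of the vectors. To control their size we add up the inequalities in (i) while keeping one difference operator fixed. This is the partial addition of [12], which Samieinia [16] uses to reduce the number of inequalities to be checked.

**Theorem 3.4.** *Let $E$ be the stencil of a separation class on $\mathbb Z^n$. Then the origin is the only integer point in the interior of $\operatorname{conv}E$. In a suitable basis of $\mathbb Z^n$, every $v\in E$ satisfies $\|v\|\le n\cdot n!$.*

*Proof.* Suppose that $w\ne0$ is an interior integer point. Then $(1+\varepsilon)w$ is a rational convex combination of elements of $E$ for some rational $\varepsilon>0$. Clearing denominators, we get
$$kw=v_1+\dots+v_m,\qquad v_j\in E,\quad m<k.$$

Take $f$ in the class and put $\varphi=D_wf$. Theorem 3.3 (i), with $a=w$ and $v=-v_j$, gives
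$$\varphi(x+w-v_j)\ge\varphi(x)\qquad\text{for all }x\in\mathbb Z^n.$$
Applying these $m$ inequalities in succession, we obtain
$$\varphi\big(x-(k-m)w\big)\ge\varphi(x)\qquad\text{for all }x\in\mathbb Z^n.$$
Hence $\varphi(j(k-m)w)\le\varphi(0)$ for all integers $j\ge0$. But $t\mapsto f(tw)$ is convex and superlinear, so its differences $\varphi(tw)$ tend to $+\infty$ as $t\to+\infty$. This contradiction proves the first assertion.

The rest is a standard argument in the geometry of numbers; compare [13]. By Minkowski's convex body theorem, $\operatorname{conv}E$ has volume at most $2^n$. Choose $b_1,\dots,b_n\in E$ so that $d=|\det(b_1,\dots,b_n)|$ is maximal. The convex hull of the vectors $\pm b_i$ has volume $2^nd/n!$, so $1\le d\le n!$.

Choose a basis of $\mathbb Z^n$ in which the matrix $(b_1,\dots,b_n)$ is in Hermite normal form. Its entries then lie between $0$ and $d$. By Cramer's rule and the maximality of $d$, every $v\in E$ is a combination of the $b_i$ with coefficients in $[-1,1]$. Thus $\|v\|\le nd\le n\cdot n!$. □

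We call a separation class *reduced* if $\|v\|\le n\cdot n!$ for all $v$ in its stencil. By Theorem 3.4, every separation class is equivalent to a reduced one.

## 4. A characterization of the maximal classes

We shall show that membership in a maximal class can be checked in windows of a fixed size. The first step is to localize condition (b′). The decomposition used for this goes back to Cook, Gerards, Schrijver and Tardos [3].

**Lemma 4.1.** *There is a positive integer $r$, depending only on $n$, with the following property. If $\mathcal K$ is a reduced separation class and $f,g\in\mathcal K$, then every $u\in\mathbb R^n$ has a representation that is optimal for both $f$ and $g$ and is supported in $\{z\mid\|z-u\|\le r\}$.*

*Proof.* Consider all linear hyperplanes spanned by integer vectors $v$ with $\|v\|\le n\cdot n!$. They include the coordinate hyperplanes, and they divide $\mathbb R^n$ into finitely many closed rational cones. Choose finitely many nonzero integer generators for each cone. Let $\rho$ be the largest value of $\|\cdot\|$ on these generators, and put $r=2n\rho$.

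Let $P$ and $Q$ be $n$-dimensional cells of $f$ and $g$ containing $u$. Their facets are parallel to hyperplanes of our arrangement, since their edges are parallel to vectors of the stencil. By (b′) and (1), the point $u$ has representations supported in $P\cap Q$, and all of these are optimal for both functions. Among them choose $\lambda$ so that $\sum_z\lambda(z)|z|^2$ is minimal.

Suppose that the support of $\lambda$ contains $y$ and $z$ with $\|z-y\|\ge r$. Let $C$ be one of our cones containing $z-y$. By Carathéodory's theorem, $z-y$ is a nonnegative combination of at most $n$ generators of $C$. One of these generators, say $a$, must have coefficient at least $2$. Put $b=z-y-a$. Then $a$, $b$ and $b-a$ all belong to $C$.

If $\nu$ is a facet normal of $P$ or $Q$, then $\nu\cdot a$ and $\nu\cdot b$ do not have opposite signs. Hence $\nu\cdot(y+a)$ and $\nu\cdot(y+b)$ lie between $\nu\cdot y$ and $\nu\cdot z$. It follows that the integer points $y+a$ and $y+b$ belong to $P\cap Q$.

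Since $C$ lies in an orthant, $a\cdot b\ge|a|^2>0$. Therefore
$$|y+a|^2+|y+b|^2=|y|^2+|z|^2-2\,a\cdot b<|y|^2+|z|^2.$$
Moving the same small mass from $y$ to $y+a$ and from $z$ to $y+b$ preserves the mean and contradicts the choice of $\lambda$.

The support of $\lambda$ thus has diameter less than $r$. Since $u$ lies in its convex hull, the lemma follows. □

Put $W=[-r-1,r+1]^n\cap\mathbb Z^n$. A *circuit* is a primitive vector $c\in\mathbb Z^W$ whose support is minimal under inclusion among the nonzero solutions of
$$\sum_{w\in W}c_w=0,\qquad\sum_{w\in W}c_ww=0.$$
There are finitely many circuits. Each defines a difference operator
$$\Lambda_cf(x)=\sum_{w\in W}c_wf(x+w).$$
This operator annihilates the affine functions, so it is an integer combination of translates of the operators $D_{e_i}D_{e_j}$.

The *pattern* of $f$ at $x$ is the family of signs, in $\{-,0,+\}$, of the numbers $\Lambda_cf(x)$. For a set $\Sigma$ of patterns, let $\mathcal K_\Sigma$ be the set of superlinear functions whose pattern at every $x\in\mathbb Z^n$ belongs to $\Sigma$.

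**Theorem 4.2.** *Every maximal separation class on $\mathbb Z^n$ is equivalent to $\mathcal K_\Sigma$ for some set $\Sigma$ of patterns. In particular, there are only finitely many maximal separation classes on $\mathbb Z^n$ up to equivalence.*

*Proof.* Let $\mathcal K$ be a reduced separation class, and let $\Sigma$ be the set of patterns that occur in its members. Then $\mathcal K\subseteq\mathcal K_\Sigma$, and $\mathcal K_\Sigma$ satisfies (a). We show in three steps that $\mathcal K_\Sigma$ satisfies (b′).

(i) *The pattern at $x$ determines optimality inside $x+W$.* Let $\lambda$ be a representation of $u$ supported in $x+W$. We claim that $\lambda$ minimizes $\lambda(f)$ among all such representations if and only if $\Lambda_cf(x)\ge0$ for every circuit $c$ satisfying
$$c_w<0\ \Longrightarrow\ \lambda(x+w)>0.$$

The condition is necessary, since a small positive multiple of such a circuit can be added to $\lambda$. It is also sufficient. If $\lambda'$ is another representation of $u$ in $x+W$, then $\lambda'-\lambda$ is a nonnegative combination of circuits whose nonzero entries have the same signs as the corresponding entries of $\lambda'-\lambda$. Each of these circuits satisfies the displayed implication.

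(ii) *Optimality inside a window implies optimality.* Call a representation of $u$ *short* if it is supported in $\{z\mid\|z-u\|\le r\}$. Let $f\in\mathcal K_\Sigma$, and let $\tilde f(u)$ be the minimum of $\lambda(f)$ over the short representations of $u$. For each $x\in\mathbb Z^n$, property (a) allows us to choose $f_x\in\mathcal K$ with the same pattern at $x$ as $f$.

Let $\|u-x\|<1$. Every short representation of $u$ is then supported in $x+W$. By Lemma 4.1, at least one of them is optimal for $f_x$. Let $\lambda$ be any such representation. By (i), it minimizes $\lambda(f)$ among all representations of $u$ supported in $x+W$. Consequently
$$\tilde f(u)=\lambda(f)=\min\{\lambda'(f)\mid\lambda'\text{ represents }u,\ \operatorname{supp}\lambda'\subseteq x+W\}.\tag{2}$$

The right-hand side of (2) is convex in $u$. Thus $\tilde f$ is convex on each open cube $x+(-1,1)^n$. These cubes cover $\mathbb R^n$, so $\tilde f$ is convex.

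Since $\tilde f\le f$ on $\mathbb Z^n$, Jensen's inequality gives $\tilde f\le\bar f$. The reverse inequality holds by definition. Hence $\tilde f=\bar f$, and (2) shows that every short representation of $u$ that is optimal for $f_x$ is optimal for $f$.

(iii) *Common representations.* Let $f,g\in\mathcal K_\Sigma$ and $u\in\mathbb R^n$, and choose $x\in\mathbb Z^n$ with $\|u-x\|<1$. Lemma 4.1 gives a short representation of $u$ that is optimal for both $f_x$ and $g_x$. By (ii), it is optimal for both $f$ and $g$.

By Lemma 2.2, $\mathcal K_\Sigma$ is a separation class. If $\mathcal K$ is maximal, then $\mathcal K=\mathcal K_\Sigma$. Every maximal class is equivalent to a reduced one, and the finite set of all patterns depends only on $n$. This proves the theorem. □

The following example shows that the growth condition cannot simply be omitted.

**Example 4.3.** Let $p\in\mathbb R^2$ have coordinates that are linearly independent over $\mathbb Q$. Consider the functions $\varphi(p\cdot x)+\ell(x)$ on $\mathbb Z^2$, where $\varphi:\mathbb R\to\mathbb R$ is convex and $\ell$ is affine.

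If such a function is nonnegative on $\mathbb Z^2$, then it is nonnegative on $\mathbb R^2$. Indeed, the strip $|p\cdot x|\le1$ contains integer points tending to infinity in both directions, so $\ell$ must be a function of $p\cdot x$. The assertion then follows because $p\cdot\mathbb Z^2$ is dense in $\mathbb R$. Our family is closed under addition, so it satisfies (b) as well as (a).

Let $p'$ be another such vector, not parallel to $p$. The function $|p\cdot x|+|p'\cdot(x-e_1)|$ has a minimum $\delta>0$ on $\mathbb Z^2$, but it vanishes at a point of $\mathbb R^2$. An affine function between $|p\cdot x|$ and $\delta-|p'\cdot(x-e_1)|$ on $\mathbb Z^2$ would lie between them on $\mathbb R^2$, which is impossible. So no class satisfying (b) contains both families. Since $\mathrm{GL}_2(\mathbb Z)$ is countable, dropping superlinearity produces uncountably many inequivalent maximal classes.

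## 5. Classes closed under addition

Closure under addition is a central concern in [16], and every class defined by lateral convexity has this property. Another way to obtain it, used by Hajek [9] for multimodular functions, is to require that the interpolation on a fixed triangulation be convex. We show that this construction gives all maximal separation classes that are closed under addition.

A *periodic triangulation* of $\mathbb Z^n$ is a face-to-face triangulation $\mathcal T$ of $\mathbb R^n$ with vertex set $\mathbb Z^n$ that is invariant under integer translations. Let $\mathcal C(\mathcal T)$ be the set of superlinear functions whose piecewise affine interpolation on $\mathcal T$ is convex.

**Theorem 5.1.** *Let $\mathcal T$ be a periodic triangulation of $\mathbb Z^n$.*

(i) *If $\mathcal C(\mathcal T)$ is nonempty, it is a separation class closed under addition.*

(ii) *If the simplices of $\mathcal T$ are the cells of a superlinear function, then $\mathcal C(\mathcal T)$ is a maximal separation class, and it determines $\mathcal T$.*

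*Conversely, every separation class closed under addition is contained in $\mathcal C(\mathcal T)$ for some periodic triangulation $\mathcal T$.*

*Proof.* (i) Property (a) and closure under addition are clear. The barycentric representation of a point in a simplex of $\mathcal T$ is optimal for all members of $\mathcal C(\mathcal T)$. Hence (b′) holds.

(ii) Let $g$ be a superlinear function whose cells are the simplices of $\mathcal T$. Then $g\in\mathcal C(\mathcal T)$, and only the barycentric representations are optimal for $g$. If $f$ lies in a separation class together with $g$, these representations are optimal for $f$ by (b′). Thus $f\in\mathcal C(\mathcal T)$, which proves maximality. Among the subdivisions defined by members of the class, $\mathcal T$ is the finest, so the class determines it.

For the converse, let $\mathcal K$ be closed under addition, and let $\mathcal P$ be the family of all cells of its members. By (b′) we have $\overline{f+g}=\bar f+\bar g$ for $f,g\in\mathcal K$. So if a cell of $f$ meets a cell of $g$, their intersection is a cell of $f+g$. Thus $\mathcal P$ is a family of lattice polytopes closed under integer translations, taking faces, and nonempty intersections.

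For $u\in\mathbb R^n$, let $\sigma(u)$ be a member of $\mathcal P$ that contains $u$ and has as few integer points as possible. By closure under intersections, it is contained in every member of $\mathcal P$ that contains $u$. In particular, $\bar f$ is affine on $\sigma(u)$ for every $f\in\mathcal K$. It follows that every $P\in\mathcal P$ meets $\sigma(u)$ in a face of $\sigma(u)$, possibly empty.

Hence two of the polytopes $\sigma(u)$ meet in a common face. Also, if $\tau$ is a face of $\sigma(u)$ and $u'$ lies in its relative interior, then every member of $\mathcal P$ containing $u'$ contains $\tau$, so $\tau=\sigma(u')$. The polytopes $\sigma(u)$ therefore form a periodic subdivision of $\mathbb R^n$. Its vertex set is $\mathbb Z^n$, since $\sigma(x)=\{x\}$ for integer $x$. It is locally finite, since it consists of lattice polytopes and refines the subdivision of any one member of $\mathcal K$.

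Triangulate this subdivision by induction on the dimension, joining the lexicographically first vertex of each polytope to the triangulated faces that do not contain it. The lexicographic order is invariant under translations, so the result is a periodic triangulation $\mathcal T$. For $f\in\mathcal K$, the envelope $\bar f$ is affine on its simplices and agrees with $f$ at the vertices. Hence $\mathcal K\subseteq\mathcal C(\mathcal T)$. □

The cells of a positive definite quadratic form are its Delaunay cells. Thus every Delaunay triangulation gives a maximal separation class. There are $1,1,1,3$ and $222$ inequivalent Delaunay triangulations in dimensions one to five; see [6].

Dutour Sikirić and Garber [6, Section 8.1] ask whether the number of all periodic triangulations is finite. Some of these triangulations are not the subdivision of any function, so Theorem 4.2 does not cover them. A direct argument does.

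**Proposition 5.2.** *For every $n$, there are only finitely many periodic triangulations of $\mathbb Z^n$ up to the action of $\mathrm{GL}_n(\mathbb Z)$.*

*Proof.* Let $E$ be the set of edge vectors of a periodic triangulation $\mathcal T$. They are primitive. If two of them are congruent modulo $2$, then suitable translates of the two edges have the same midpoint and hence coincide. So $E$ has at most $2^{n+1}-2$ elements.

Let $G$ be the abelian group with generators $[v]$, $v\in E$, and with the following relations: $[v]+[-v]=0$ for all $v$, and $[a]+[b]+[c]=0$ whenever $a,b,c$ are the successive sides of a triangle of $\mathcal T$. The homomorphism $G\to\mathbb Z^n$, $[v]\mapsto v$, is surjective because the edge graph is connected.

It is also injective. An element of its kernel has the form $[v_1]+\dots+[v_m]$ with $v_1+\dots+v_m=0$. By periodicity, the $v_j$ are the steps of a closed edge path. Since $H_1(\mathbb R^n;\mathbb Z)=0$, this path is a finite integer combination of boundaries of triangles. The element is therefore zero in $G$.

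Thus the list of relations determines $E$ up to $\mathrm{GL}_n(\mathbb Z)$. There are only finitely many such lists on at most $2^{n+1}-2$ generators. Finally, $\mathcal T$ is determined by its simplices at the origin, and their vertex sets are subsets of $E\cup\{0\}$. □

## 6. The classes in low dimensions

Let $\mathcal L$ and $\mathcal M$ denote the real-valued superlinear $\mathrm L^\natural$-convex and $\mathrm M^\natural$-convex functions on $\mathbb Z^n$. Put
$$\Phi=\{\pm e_i\}\cup\{e_i-e_j\mid i\ne j\}.$$
We use the following facts from [15, Chapters 6–8], together with the characterization of generalized polymatroids by their edges in [8].

- Both $\mathcal L$ and $\mathcal M$ are separation classes.
- We have $\mathcal L=\mathcal C(\mathcal T_0)$, where $\mathcal T_0$ is cut out by the hyperplanes $\nu\cdot u\in\mathbb Z$, $\nu\in\Phi$.
- A convex extensible superlinear function belongs to $\mathcal M$ if and only if all its one-dimensional cells are parallel to vectors in $\Phi$.
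- For $\varepsilon>0$ and $S\subseteq\{1,\dots,n\}$, the function $\varepsilon|x|^2+(\sum_{i\in S}x_i)^2$ belongs to $\mathcal M$.

**Theorem 6.1.** *Up to equivalence, $\mathcal M$ is the only maximal separation class on $\mathbb Z^n$ for $n\le2$. On $\mathbb Z^3$ there are exactly two, namely $\mathcal L$ and $\mathcal M$.*

*Proof.* The triangulation $\mathcal T_0$ is the Delaunay triangulation of $\sum_{\nu\in\Phi}(\nu\cdot x)^2$. So $\mathcal L$ is maximal by Theorem 5.1.

Let $v$ belong to the stencil of a separation class containing $\mathcal M$. Apply Theorem 3.3 (i) to the quadratic functions listed above, with $a=\pm e_i$ for some $i\in S$, and let $\varepsilon\to0$. This gives $|\sum_{i\in S}v_i|\le1$ for all $S$, so $v\in\Phi$. Hence $\mathcal M$ is maximal too. For $n=3$ the two classes are inequivalent, because $\mathcal T_0$ has $14$ edge vectors and $\Phi$ has $12$ elements.

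Now let $\mathcal K$ be any separation class, with stencil $E$. The case $n=1$ is clear. For $n=2$, Theorem 3.3 (ii) allows us to assume that $e_1,e_2\in E$. It then shows that $E$ contains at most one further pair of opposite vectors, of the form $\pm(1,\pm1)$. After a change of sign we have $E\subseteq\Phi$, so $\mathcal K\subseteq\mathcal M$.

Let $n=3$, and let $N$ be the set of primitive integer normals of the two-dimensional cells of members of $\mathcal K$. We claim that
$$|\nu\cdot v|\le1\qquad\text{for all }\nu\in N,\ v\in E.\tag{3}$$

Let $F$ be a two-dimensional cell with normal $\nu$. It contains a lattice triangle $\Delta$ whose only integer points are its vertices. The integer translates of $\Delta$ and $-\Delta$ cover all the planes $\nu\cdot u\in\mathbb Z$. Suppose that $h=\nu\cdot v\ge2$. Then one of the points $\pm v/h$ lies in $\Delta+\mathbb Z^3$. So $F$ meets the relative interior of a segment $[x,x\pm v]$ with $x\in\mathbb Z^3$. By Lemma 3.2, it contains the segment. This contradicts $\nu\cdot v\ne0$ and proves (3).

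We distinguish two cases.

(i) *There are $v_1,v_2,v_3\in E$ with $d=|\det(v_1,v_2,v_3)|\ge2$.* The map
$$\pi(\nu)=(\nu\cdot v_1,\ \nu\cdot v_2,\ \nu\cdot v_3)$$
takes $\mathbb Z^3$ onto a sublattice $\Gamma$ of index $d$. By (3), $\pi(N)\subseteq\{0,\pm1\}^3$.

The set $\pi(N)$ contains no unit vector. For instance, if $\pi(\nu)=\pm e_3$, then $v_1,v_2$ generate $\nu^\perp\cap\mathbb Z^3$ by Theorem 3.3 (ii), and it follows that $d=1$.

Each $v_i$ is parallel to an edge of a three-dimensional cell, so it is orthogonal to two independent vectors of $N$. Therefore $\pi(N)$ contains all twelve vectors $\pm e_j\pm e_k$, $j\ne k$. These generate the lattice of vectors with even coordinate sum, which has index $2$. Since $d\ge2$, this lattice is $\Gamma$, and $\pi(N)$ consists of exactly these twelve vectors.

In the basis $(0,1,1),(1,0,1),(1,1,0)$ of $\Gamma$, the twelve vectors form $\Phi$. After the corresponding change of variables, all two-dimensional cells lie in the hyperplanes that define $\mathcal T_0$. Hence $\mathcal K\subseteq\mathcal L$.

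(ii) *All determinants of triples from $E$ are $0$ or $\pm1$.* It is well known that such a system is equivalent to a subset of $\Phi$, and we include the argument. Take three independent vectors of $E$ as the basis. All minors formed from vectors of $E$ are then $0$ or $\pm1$. In particular $E\subseteq\{0,\pm1\}^3$, with at most one pair $\pm v$ for each support.

If some vector has full support, change signs so that it is $(1,1,1)$. A vector with exactly two nonzero entries must then have these entries equal. The vectors $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ have determinant $2$, so one of them is missing, say the last. In the basis $(1,0,0),(1,1,0),(1,1,1)$ we then have $E\subseteq\Phi$.

If no vector has full support, consider the at most three pairs with two nonzero entries. Change signs so that two of these pairs, or all of them if there are fewer, lie in $\Phi$. A third pair then lies in $\Phi$ as well, since otherwise there would be a determinant $\pm2$.

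In both situations $\mathcal K\subseteq\mathcal M$. □

In dimension four, the three Delaunay triangulations give three maximal classes closed under addition. The next example gives a fourth, which no quadratic form detects.

**Example 6.2.** Identify $\mathbb Z^4$ with the integer $3\times3$ matrices whose row and column sums are zero, using the upper left $2\times2$ block as coordinates. Put $q(x)=\sum_{i,j}x_{ij}^2$.

By total unimodularity, the hyperplanes $u_{ij}\in\mathbb Z$ divide the space into lattice polytopes. These are the cells of $q$, and $\bar q(u)=\sum\theta(u_{ij})$, where $\theta$ is the piecewise affine interpolation of $t^2$ on $\mathbb Z$.

Up to translation by an integer matrix, a four-dimensional cell consists of the matrices with entries in $[0,1]$ and with prescribed row and column sums, each equal to $1$ or $2$. If the total sum is $4$ or $5$, there are exactly five such matrices with integer entries, and the cell is a simplex. The remaining cells have the form $m+B$ or $m-B$, where $m$ is an integer matrix and $B$ is the polytope of doubly stochastic matrices.

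The six vertices of $B$ satisfy a single affine relation: the three even permutation matrices have the same sum as the three odd ones. So all proper faces of $B$ are simplices, and $B$ has two triangulations. One contains the triangle of odd permutations, and the other contains the triangle of even permutations.

Triangulate every cell $m+B$ using its odd triangle, and every cell $m-B$ using its even triangle. This gives a periodic triangulation $\mathcal T_*$ that is not invariant under $u\mapsto-u$. In particular, it is not a Delaunay triangulation.

We claim that the simplices of $\mathcal T_*$ are the cells of a superlinear function. Choose $\psi:\mathbb Z\to\mathbb R$ with
$$\psi(t+1)-2\psi(t)+\psi(t-1)=\arctan t,$$
and put
$$s(x)=x_{11}-x_{13}-x_{31}+x_{33},\qquad g(x)=q(x)+\varepsilon\,\psi(s(x)).$$
Since $\psi$ grows at most quadratically, $g$ is superlinear for small $\varepsilon>0$.

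The form $s$ takes the values $2,-1,-1$ on the even permutation matrices and $1,1,-2$ on the odd ones. Let $t=s(m)$. On $m+B$, the sum of $g$ over the even vertices minus its sum over the odd vertices is
$$\begin{aligned}&\varepsilon\big(\psi(t+2)+2\psi(t-1)-2\psi(t+1)-\psi(t-2)\big)\\&\qquad=\varepsilon\big(\arctan(t+1)-\arctan(t-1)\big)>0.\end{aligned}$$
Here $q$ contributes nothing, because $\bar q$ is affine on the cell. On $m-B$ the corresponding expression has the opposite sign. Hence the interpolation of $g$ on $\mathcal T_*$ has a strictly positive jump in its normal derivative across every three-dimensional face interior to a cell of $q$.

Across the other three-dimensional faces, the jump of $\bar q$ is bounded below by a positive constant, by periodicity. The jumps of the interpolation of $\psi\circ s$ are uniformly bounded. Indeed, up to translation they are given by finitely many combinations of second differences of $\psi$, and these differences are bounded. For small $\varepsilon$, all the jumps of the interpolation of $g$ are therefore positive. This proves the claim.

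**Theorem 6.3.** *Every periodic triangulation of $\mathbb Z^4$ is the subdivision defined by a superlinear function. Up to equivalence, exactly four maximal separation classes on $\mathbb Z^4$ are closed under addition, and every separation class on $\mathbb Z^4$ that is closed under addition is contained in one of them.*

*Proof.* By [6, Theorem 5.5], there are exactly four periodic triangulations of $\mathbb Z^4$ up to $\mathrm{GL}_4(\mathbb Z)$. Three are Delaunay triangulations. The fourth was found by Alexeev [1, Example 5.13.1], and it must be equivalent to $\mathcal T_*$. The first assertion follows from Example 6.2, and the others follow from Theorem 5.1. □

The triangulation $\mathcal T_*$ refines the subdivision into unit cubes. The members of $\mathcal C(\mathcal T_*)$ are thus integrally convex, and so are all their marginal functions in the coordinate variables [14].

This class is not invariant under $f(x)\mapsto f(-x)$, whereas every condition $D_bD_af\ge0$ is. So lateral convexity, which is necessary by Theorem 3.3, does not always suffice to define a maximal class.

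The cells of this class also cannot be dilated. The odd triangle of a cell $m+B$, dilated by the factor $2$, has an integer translate that meets the even triangle of a cell $m'-B$ in a single non-integer point. The class therefore does not arise from a pure system in the sense of [4].

**Conclusion.** For classes of real-valued superlinear functions that are invariant under translations and addition of affine functions, the separation theorem forces lateral convexity and a local criterion for minima. It leaves finitely many maximal classes in each dimension up to a change of basis, and each of them has a local definition by differences. We have listed all maximal classes in dimensions up to three, and those closed under addition in dimension four. The full list in dimension four remains open, and functions taking the value $+\infty$ have not been treated here.
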